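# OPTIMAL STEP SIZES FOR INERTIAL PROJECTION AND CONTRACTION ALGORITHMS ON UNCONSTRAINED BILINEAR PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified inertial projection and contraction algorithm of Zhang, Zhao and Lv accepts any step size that passes a local Lipschitz test with constant $\mu$. We determine how fast the best such step sizes can make it on unconstrained bilinear problems, when its nonexpansive mapping is the identity. For constant relaxation $\lambda$ and inertia $\alpha$ with $\lambda(1-\alpha+2\alpha^2)<2(1-\alpha)^2$, the worst-case number of iterations needed for a residual $\delta$ is $\delta^{-p}$, where
$$p=\frac{\pi}{2\arccos(\sqrt{\varrho}/2)}\in(1,2),\qquad \varrho=\frac{\lambda}{(1-\alpha)(1+\mu^2)}.$$
This holds up to a constant factor if $\alpha=0$ and up to a logarithmic factor if $\alpha>0$. The lower bound covers step rules that know the whole problem, and the upper bound comes from an explicit feedback rule. With a linear constraint, no step rule improves on the order $\delta^{-2}$.

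**Keywords.** Projection and contraction algorithm; Inertial type algorithm; Adaptive step size; Iteration complexity; Lower bound.

**2020 Mathematics Subject Classification.** 47H05, 65K15, 90C33.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and $C\subseteq H$ a nonempty closed convex set with metric projection $P_C$. Let $F:H\to H$ be monotone and $S:H\to H$ nonexpansive. We are concerned with finding a fixed point $u\in C$ of $S$ such that
$$\langle F(u),x-u\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

For $S=I$, the classical method is Korpelevich's extragradient algorithm [8]
$$y_k=P_C(x_k-b_kF(x_k)),\qquad x_{k+1}=P_C(x_k-b_kF(y_k)).\tag{1.2}$$
The projection and contraction methods of He [7] and of Solodov and Tseng [10] replace the second projection by a step of computed length. Dong, Cho, Zhong and Rassias [5] added inertia. Zhang, Zhao and Lv [14] then proposed the scheme
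$$\begin{cases}w_k=x_k+\alpha_k(x_k-x_{k-1}),\\ y_k=P_C(w_k-b_kF(w_k)),\\ d_k=w_k-y_k-b_k(F(w_k)-F(y_k)),\\ x_{k+1}=(1-\theta_k)w_k+\theta_kS(w_k-\gamma\beta_kd_k),\end{cases}\tag{1.3}$$
where $\beta_k=\langle w_k-y_k,d_k\rangle/\|d_k\|^2$. The first step has no inertia, so we put $x_0=x_1$. The only requirement on $b_k>0$ is
$$b_k\|F(w_k)-F(y_k)\|\le\mu\|w_k-y_k\|,\tag{1.4}$$
with a fixed $\mu\in(0,1)$. We call a run *admissible* if every step satisfies (1.4).

The analysis in [14] concerns weak convergence and gives no rate. For Lipschitz $F$ and constant steps, the usual Fejér argument yields a residual $\delta$ within $O(\delta^{-2})$ iterations; ergodic gap estimates for the basic method are in [3]. But (1.4) also permits steps far longer than the inverse Lipschitz constant. We ask how much can be gained from them.

Long steps are known to accelerate gradient descent [1, 13]. On unconstrained bilinear problems, (1.2) with a constant step needs order $\delta^{-2}$ iterations [6]. The optimal order $\delta^{-1}$ is reached by other means, such as anchoring [12] or negative steps [9]. The closest earlier work is that of Wu, Zheng, Cai and Luo [11]. They showed that prescribed power-law steps give (1.2) the order $\delta^{-3/2-\varepsilon}$ on these problems, and that no prescribed schedule improves the exponent $3/2$. With two different step sizes in a fixed ratio, they obtained $\delta^{-1-\varepsilon}$.

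These results do not answer the question for (1.3). On a plane rotation, (1.4) reads $b_k\le\mu$, so long steps cannot be prescribed in advance. Moreover, $\beta_k$ depends on the current point, and with inertia the steps do not commute.

When $S=I$, the parameters $\theta_k$ and $\gamma$ enter only through $\lambda_k=\theta_k\gamma$. Throughout the paper we assume
$$0\le\alpha\le\alpha_k\le\bar\alpha<1\ \ (k\ge2),\qquad 0<\lambda\le\lambda_k\le\bar\lambda,\qquad \bar\lambda(1-\bar\alpha+2\bar\alpha^2)<2(1-\bar\alpha)^2.\tag{1.5}$$
The last inequality is the condition of Attouch and Cabot [2]. It holds in the whole range $\bar\alpha<1/3$, $\theta_k\le1/2$, $\gamma<2$ of [14], and it implies $\bar\lambda<2(1-\bar\alpha)$. Put
$$\psi(r)=\arccos\frac{\sqrt r}{2},\qquad \varrho=\frac{\lambda}{(1-\alpha)(1+\mu^2)},\qquad p=\frac{\pi}{2\psi(\varrho)}.\tag{1.6}$$
By a *skew problem* we mean (1.1) with
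$$C=H,\quad S=I,\quad F(x)=A(x-u),\quad A^*=-A,\quad\|A\|\le1,\quad\|x_1-u\|\le1,$$
where $A$ is linear. After scaling, this includes every solvable unconstrained bilinear saddle point problem.

In this paper, we prove that $p$ is the optimal exponent of (1.3) on skew problems when the parameters are constant. Theorem 3.1 gives one problem on which every admissible run needs order $\delta^{-p}$ iterations. Theorem 3.2 gives a feedback rule that attains this order, with an extra logarithm if $\alpha>0$. Thus under-relaxation strictly improves the exponent, and inertia strictly worsens it. For $\lambda\le1$ and $\alpha=0$, the exponent is below the barrier $3/2$ of [11].

For general monotone linear equations without inertia, Theorem 3.3 also gives an exponent below $2$, but there our bounds leave a gap of order $\mu^2$. Section 4 shows two ways in which the acceleration is lost.

The power-law step sizes, the power-law hard spectrum and the use of a Mellin integral come from [11]. Two ingredients are new here. One is a comparison on the negative real axis that accounts exactly for inertia. The other is a rule that keeps a high-frequency error at just the level that makes every long step satisfy (1.4) with equality. This produces the factor $1+\mu^2$ in (1.6).

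## 2. PRELIMINARIES

The letters $c$ and $K$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $\mu$ and the bounds in (1.5). We translate so that $u=0$.

If $C=H$, $S=I$ and $F=A$ is linear, then (1.4) reads $b_k\|A^2w_k\|\le\mu\|Aw_k\|$, and
$$x_{k+1}=w_k+h_k(A)w_k,\qquad h_k(z)=\lambda_k\beta_k(b_k^2z^2-b_kz).\tag{2.1}$$

For a skew problem, let $\nu$ be the spectral measure of $-A^2$ at a point $w$. It lives on $[0,1]$. For a real polynomial $P$, the measure at $P(A)w$ is $|P(i\sqrt t)|^2d\nu(t)$. Put $M_j=\|A^jw\|^2=\int t^jd\nu$ and $R=M_2/M_1$. If $M_1>0$, the Cauchy–Schwarz inequality gives
$$M_1/M_0\le R\le M_3/M_2\le M_4/M_3\le1.\tag{2.2}$$
Since $Aw\perp A^2w$, the test and the step length at $w=w_k$ become
$$b_k^2R\le\mu^2,\qquad\beta_k=\frac1{1+b_k^2R}.\tag{2.3}$$

For $0<r<2$ we have
$$1-rz+rz^2=(1-\sqrt r\,e^{i\psi(r)}z)(1-\sqrt r\,e^{-i\psi(r)}z).\tag{2.4}$$
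The squared modulus of (2.4) at $z=i\sqrt s$ is
$$g_r(s)=1-r(2-r)s+r^2s^2=|1+re^{2i\psi(r)}s|^2.$$
For $r$ in a compact subset of $(0,2)$, there is a common $a\in(0,1)$ such that
$$g_r(s)\ge a\ \ (s\ge0),\qquad g_r(s)\le1-as\ \ (0\le s\le a),\qquad g_r(s)\ge4\ \ (s\ge1/a).\tag{2.5}$$

The following formulas are classical. For $\zeta>0$ they reduce to Euler's beta integral by an integration by parts. They extend to other $\zeta$ by analytic continuation and continuity.

**Lemma 2.1.** *Let $\zeta=|\zeta|e^{i\phi}$. If $0<q<1$ and $|\phi|\le\pi$, then*
$$\int_0^\infty\log|1+\zeta s|\,\frac{ds}{s^{q+1}}=\frac{\pi|\zeta|^q\cos q\phi}{q\sin\pi q}.$$
*If $1<q<2$ and $|\phi|<\pi$, the same formula holds with $\log|1+\zeta s|-s\operatorname{Re}\zeta$ in place of $\log|1+\zeta s|$.*

In particular,
$$\int_0^\infty\log g_r(s)\,\frac{ds}{s^{q+1}}=\frac{2\pi r^q\cos(2q\psi(r))}{q\sin\pi q},\qquad0<q<1.\tag{2.6}$$

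**Lemma 2.2.** [4] *Let $A$ be a bounded operator on a complex Hilbert space and let $P$ be a polynomial. Then $\|P(A)\|$ is at most $1+\sqrt2$ times the supremum of $|P|$ on the numerical range of $A$.*

**Lemma 2.3.** [14, (3.5), (3.7), (3.15)] *If $S=I$, $\alpha_k=0$ and $\lambda_k=\lambda$, then for each solution $u$, every admissible step satisfies*
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-c\|x_k-y_k\|^2.$$

## 3. THE OPTIMAL STEP SIZES

We begin with a change of variables, using a finite-horizon version of the weights in [2]. Write $v_k=x_k-x_{k-1}$ and $\Delta_k=x_{k+1}-w_k$, so that
$$v_1=0,\qquad w_k=x_k+\alpha_kv_k,\qquad v_{k+1}=\alpha_kv_k+\Delta_k.\tag{3.1}$$
Fix $n$ and $\tau_n\in\{0,1\}$. Put $\tau_k=1+\alpha_{k+1}\tau_{k+1}$ for $k<n$, and $X_k=x_k+\alpha_k\tau_kv_k$ for $k\le n$. Then $X_1=x_1$, and $X_n$ is $x_n$ or $w_n$ according to the choice of $\tau_n$. For $k<n$,
$$X_{k+1}=X_k+\tau_k\Delta_k,\qquad X_k-w_k=\alpha_k(\tau_k-1)v_k,\qquad\frac{1-\alpha^{n-k}}{1-\alpha}\le\tau_k\le\bar\tau:=\frac1{1-\bar\alpha}.\tag{3.2}$$

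**Lemma 3.1.** *Suppose that sequences in a real Hilbert space satisfy (3.1) and $\langle w_k,\Delta_k\rangle\le-\|\Delta_k\|^2/\bar\lambda$ for $k<n$. Then $\|X_n\|\le\|x_1\|$.*

*Proof.* Put $G=\sum_{k<n}\tau_k\|\Delta_k\|^2$. By convexity,
$$\|v_{k+1}\|^2\le\alpha_k\|v_k\|^2+\bar\tau\|\Delta_k\|^2.$$
Multiply by $\tau_k$ and sum. Since $\tau_{k-1}-\alpha_k\tau_k=1$, we get $\sum_{k\le n}\|v_k\|^2\le\bar\tau G$. Next, (3.2) gives
$$\|X_{k+1}\|^2-\|X_k\|^2=2\tau_k\langle w_k,\Delta_k\rangle+2\alpha_k(\tau_k-1)\tau_k\langle v_k,\Delta_k\rangle+\tau_k^2\|\Delta_k\|^2.\tag{3.3}$$
Here $\alpha_k(\tau_k-1)\le\bar\alpha^2\bar\tau$, and $\sum_{k<n}\tau_k\|v_k\|\|\Delta_k\|\le\bar\tau G$ by Cauchy–Schwarz. Hence
$$\|X_n\|^2-\|x_1\|^2\le(-2/\bar\lambda+2\bar\alpha^2\bar\tau^2+\bar\tau)G,$$
which is nonpositive by (1.5). □

For a polynomial $P(z)=\prod_j(1-\zeta_jz)$ without zeros on $(-\infty,0]$, write
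$$\Sigma(P)=\sum_j|\zeta_j|^p\cos p\phi_j,\qquad\phi_j=|\arg\zeta_j|\in[0,\pi).$$

**Lemma 3.2.** *Let $P,Q$ be real polynomials with $P(0)=Q(0)=1$, $P'(0)=Q'(0)$ and $0<P(-s)\le Q(-s)$ for all $s\ge0$. Then*
$$\int_0^\infty\log|P(i\omega)|\,\frac{d\omega}{\omega^{p+1}}\ge\frac{\pi\,\Sigma(Q)}{2p\sin(\pi p/2)}.$$

*Proof.* By the second part of Lemma 2.1,
$$\int_0^\infty\big(\log P(-s)+P'(0)s\big)\frac{ds}{s^{p+1}}=\frac{\pi\,\Sigma(P)}{p\sin\pi p},$$
and likewise for $Q$. Since $\sin\pi p<0$, the hypotheses give $\Sigma(P)\ge\Sigma(Q)$.

As $P$ is real, $|P(i\omega)|^2=\prod_j|1+\zeta_j^2\omega^2|$. The first part of Lemma 2.1, with $q=p/2$, shows that the integral in the statement equals
$$\frac{\pi}{2p\sin(\pi p/2)}\sum_j|\zeta_j|^p\cos\big(p\min\{\phi_j,\pi-\phi_j\}\big).$$
For $\pi/2\le\phi<\pi$ we have
$$\cos p(\pi-\phi)-\cos p\phi=2\sin(p\pi/2)\sin\big(p(\phi-\pi/2)\big)\ge0.$$
So the last sum is at least $\Sigma(P)$. □

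**Theorem 3.1.** *For every $\kappa\ge2$ there is a skew problem, with $\|Ax\|\ge\|x\|/\kappa$ for all $x$, on which every admissible run obeying (1.5) satisfies*
$$\min\{\|x_n-u\|,\|w_n-u\|\}\ge c\exp(-Kn\kappa^{-p}),\quad\forall n\ge1.\tag{3.4}$$
*Moreover, for every $N\ge1$ there is a skew problem in $\mathbb R^{2N}$ on which every such run satisfies*
$$\min_{n\le N}\min\{\|F(x_n)\|,\|F(w_n)\|\}\ge cN^{-1/p}.\tag{3.5}$$

*Proof.* Give $[1/\kappa,1]$ the probability measure $Z^{-1}\omega^{-p-1}d\omega$, where $Z=(\kappa^p-1)/p$. Let $H$ be its complex $L^2$ space, viewed as a real Hilbert space. Let $A$ be multiplication by $i\omega$, and let $x_1=1$.

Fix an admissible run. By (2.1), its iterates are real polynomials in $z=i\omega$, and we may evaluate them at any complex $z$. We estimate $\|X_n\|$ from below, and may assume that $\|X_n\|\le1$. At every step $R\ge\kappa^{-2}$, so $b_k\le\kappa$ by (2.3). For $J\subseteq(0,\infty)$, put
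$$L(J)=\int_J\log|X_n(i\omega)|\,\omega^{-p-1}d\omega.$$

*The whole half-line.* At $z=-s\le0$ we have $h_k\ge0$. By induction, $v_k\ge0$ and $w_k\ge x_k\ge1$ there. For $k<n$, (3.2) then gives $w_k\le X_k$ and
$$1\le X_{k+1}=X_k+\tau_kh_kw_k\le(1+\tau_kh_k)X_k.$$
Also $X_n(0)=1$ and $X_n'(0)=\sum_{k<n}\tau_kh_k'(0)$. Thus Lemma 3.2 applies to $P=X_n$ and $Q=\prod_{k<n}(1+\tau_kh_k)$. By (2.4),
$$\Sigma(Q)=2\sum_{k<n}b_k^p\,\varrho_k^{p/2}\cos(p\psi(\varrho_k)),\qquad\varrho_k=\tau_k\lambda_k\beta_k.$$
From (2.3) and (3.2) we have $(1-\alpha^{n-k})\varrho\le\varrho_k<2$. The function $r^{p/2}\cos(p\psi(r))$ is nonnegative on $[\varrho,2]$ by (1.6), and it is Lipschitz on $[(1-\alpha)\varrho,2]$. Hence the $k$th term is at least $-K\kappa^p\alpha^{n-k}$, and
$$L((0,\infty))\ge-K\kappa^p.\tag{3.6}$$

*Low frequencies.* If $0<\omega\le1/\kappa$, then $\beta_k(1+b_k^2\omega^2)\le1$ by (2.3). Therefore
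$$\operatorname{Re}h_k(i\omega)=-\frac{|h_k(i\omega)|^2}{\lambda_k\beta_k(1+b_k^2\omega^2)}\le-\frac{|h_k(i\omega)|^2}{\bar\lambda}.$$
Lemma 3.1, applied in $\mathbb C$, gives $|X_n(i\omega)|\le1$. So
$$L((0,1/\kappa))\le0.\tag{3.7}$$

*High frequencies.* Let $\omega\ge1$ and $\xi\in[1/2,1]$. Each zero $z_0$ of $X_n$ satisfies
$$|i\omega-z_0|\le|i\xi-z_0|\Big(1+\frac{\omega}{|\xi-\operatorname{Im}z_0|}\Big).$$
The mean over $\xi$ of the logarithm of the last factor is at most $K+\log\omega$. By Jensen's inequality, the mean of $\log|X_n(i\xi)|$ is at most $\frac12\log(2Z)$. There are at most $2n$ zeros, so
$$\log|X_n(i\omega)|\le\tfrac12\log(2Z)+2n(K+\log\omega).$$
Thus
$$L((1,\infty))\le K(n+\log\kappa).\tag{3.8}$$

Jensen's inequality and (3.6)–(3.8) now yield
$$\log\|X_n\|\ge Z^{-1}L([1/\kappa,1])\ge-K-Kn\kappa^{-p}.$$
This proves (3.4).

For (3.5), take $\kappa=2N^{1/p}$. The first $N-1$ tests and step lengths, and the norms of $x_n,w_n$ for $n\le N$, involve only moments of degree at most $2N-2$ in $t=\omega^2$. Replace the measure by its Gaussian quadrature in $t$ with $N$ nodes. This preserves those moments, has positive weights, and has nodes in $[\kappa^{-2},1]$. The resulting problem in $\mathbb C^N$ satisfies (3.4) for $n\le N$, and $\|Ax\|\ge\|x\|/\kappa$ gives (3.5). □

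We turn to the upper bound. From now on the parameters are constant: $\alpha_k=\alpha=\bar\alpha$ and $\lambda_k=\lambda=\bar\lambda$. Put $\Lambda=\lambda/(1-\alpha)<2$.

A *move of size $B$* is one iteration with $b_k=\sqrt B$, followed by $\ell$ iterations with a very small step $b_*\le\mu$. These extra iterations always pass the test, and they let the momentum die out. On a skew problem, a move is admissible exactly when $BR\le\mu^2$ at its starting point $w$. For an admissible move, put
$$r=\frac{\Lambda}{1+BR}\in[\varrho,\Lambda],\qquad M_j^+=\int t^jg_r(Bt)\,d\nu=M_j-r(2-r)BM_{j+1}+r^2B^2M_{j+2},\tag{3.9}$$
and $R^+(B)=M_2^+/M_1^+$. Note that $r=\varrho$ when $BR=\mu^2$.

**Lemma 3.3.** *Let $0<\delta<1/2$. There are $\ell\le K\log(1/\delta)$ and $b_*>0$, independent of the skew problem, with the following property. In any run made of admissible moves of size at most $2\delta^{-2}$, each move multiplies $\nu$ by $g_r(Bt)e^{\xi(t)}$, where $|\xi(t)|\le\delta^3$. If $\alpha=0$, one can take $\ell=0$.*

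*Proof.* For $\alpha=0$ this is (2.1), with $\xi=0$. Let $\alpha>0$. At the start of a move, write $w_k=W(A)x_1$ and $v_k=V(A)x_1$. Evaluate $W$, $V$ and $h=h_k$ at $i\omega$, where $|\omega|\le1$. Then $|h|\le K\delta^{-2}$. Assume that $|V|\le\varepsilon|W|$ for some $\varepsilon<1$; this holds before the first move.

If $b_*$ were zero, the move would end with
$$\widetilde W=(1+h)W+\frac{\alpha-\alpha^{\ell+2}}{1-\alpha}(\alpha V+hW),\qquad\widetilde V=\alpha^\ell(\alpha V+hW).$$
Hence
$$\Big|\widetilde W-\Big(1+\frac h{1-\alpha}\Big)W\Big|\le K(\varepsilon+\alpha^\ell\delta^{-2})|W|,\qquad|\widetilde V|\le K\alpha^\ell\delta^{-2}|W|.$$
The $\ell$ extra iterations act linearly, with coefficients that converge uniformly as $b_*\to0$. So these bounds persist, with $K$ doubled, for a small $b_*>0$.

Finally, $|1+h/(1-\alpha)|^2=g_r(B\omega^2)\ge c$. Choose $\varepsilon$ to be a small multiple of $\delta^3$, and then $\ell$ to be a large multiple of $\log(1/\delta)$. We obtain the claimed multiplier and also $|\widetilde V|\le\varepsilon|\widetilde W|$, so the argument repeats. □

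**Lemma 3.4.** *Let $J\subset(0,2)$ be a compact interval, possibly a point, and let $f=\max_{r\in J}\log g_r$. Suppose that $1/2<q<1$ and $\int_0^\infty f(s)s^{-q-1}ds\le0$. There are $K_0$ and $j_0$, depending only on $J$ and $q$, such that every positive sequence $B_j=B_1j^{-1/q}$ satisfies*
$$t^2\exp\Big(-K_0nB_nt+\sum_{l=j+1}^nf(B_lt)\Big)\le\frac{K_0}{B_1B_j},\qquad t\ge0,\quad j_0\le j\le n.$$

*Proof.* In this proof, constants depend on $J$ and $q$. The function $e^f$ is convex. Together with (2.5), this shows that $f$ first decreases and then increases, and changes sign once on $(0,\infty)$. Moreover, $f$ is bounded below, $f(s)\ge-Ks$, and $f(s)\sim2\log s$ at infinity. Put
$$\Phi(s)=-qs^q\int_0^sf(\sigma)\sigma^{-q-1}d\sigma.$$
Then $\Phi(s)\le Ks$ everywhere, $\Phi(s)\ge cs$ near $0$, and $\Phi>0$ up to the sign change of $f$. Beyond that point, the hypothesis gives
$$\Phi(s)\ge qs^q\int_s^\infty f(\sigma)\sigma^{-q-1}d\sigma>f(s).$$
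Thus $\Phi(s)\ge c\log(1+s)$ for all $s>0$.

Let $t>0$. The function $x\mapsto f(B_1tx^{-1/q})$ first decreases and then increases by at most $K$. Its integral over $[j,\infty)$ is $-j\Phi(B_jt)$. Comparing the sum with the integral over $[j,n]$ gives
$$\sum_{l=j+1}^nf(B_lt)\le K+KnB_nt-cj\log(1+B_jt).$$
Choose $j_0$ with $cj_0\ge2$. For $j\ge j_0$, Bernoulli's inequality gives $t^2(1+B_jt)^{-cj}\le4/(cjB_j)^2$. Since $j^2B_j\ge B_1$, the result follows. □

By (2.6), Lemma 3.4 applies with $J=\{\varrho\}$ and $q=p/2$. Fix the resulting $K_0$ and $j_0$. Let $a$ be as in (2.5) for $r\in[\varrho,\Lambda]$, and put
$$E=\frac{100}{\mu^2\varrho^2},\qquad D=\max\Big\{\frac{16K_0}{\mu^2},\frac{4Ej_0^2}{a^2}\Big\},\qquad B_j=D\delta^{-2}j^{-2/p}.$$

**Algorithm 3.1.** The run is divided into rounds. At the start of a round, set
$$T=\frac{M_4}{M_3},\qquad T_0=\frac{a^2T}2,\qquad B_{\rm s}=\frac{a\mu^2}{2T},\qquad B_{\rm m}=\frac2{aT},$$
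and let $n$ be the largest integer with $B_nT_0\ge E$.

*Step 1.* Make $\lceil K_0nB_n/(aB_{\rm s})\rceil$ moves of size $B_{\rm s}$.

*Step 2.* While $B_{\rm m}R<\mu^2$, make a move of size $B_{\rm m}$.

*Step 3.* For $j=n,n-1,\dots,j_0$, carry out the following stage.

(a) Repeat while $B_jR>\mu^2$. If $B_jR^+(B_{\rm s})\ge\mu^2$, make a move of size $B_{\rm s}$. Otherwise make a move of a size $B\in(0,B_{\rm s})$ with $B_jR^+(B)=\mu^2$, and leave the loop.

(b) Make the *long move*, of size $\mu^2/R$.

At any time, stop as soon as $M_1\le\delta^2$. Otherwise, start a new round as soon as $M_4/M_3>2T$.

The shortened move in (a) exists because $R^+$ is continuous and $R^+(0)=R$. The rule uses only $M_1,\dots,M_4$, which are obtained from $F(w)$ with three products by $A$.

**Theorem 3.2.** *Let $\alpha$ and $\lambda$ be constant and satisfy (1.5). There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and every skew problem, Algorithm 3.1 generates an admissible run that reaches $\|F(w_k)\|\le\delta$ with*
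$$k\le K\delta^{-p}\quad\text{if }\alpha=0,\qquad k\le K\delta^{-p}\log(1/\delta)\quad\text{if }\alpha>0.$$

*Proof.* We consider at most the first $\delta^{-2}$ moves and show that at most $K\delta^{-p}$ of them are made. For small $\delta$, this means that the algorithm stops, and the bound on $\ell$ in Lemma 3.3 gives the iteration counts.

*Basic bounds.* By (3.9), an admissible move has $M_0^+=M_0-r(2-\Lambda)BM_1\le M_0$. By induction, using (2.2) and Lemma 3.3, we have before every move
$$M_0\le2,\qquad R>\delta^2/2,\qquad B<2\delta^{-2},\qquad R\le M_4/M_3\le2T.\tag{3.10}$$
The last inequality makes the moves of size at most $B_{\rm s}$ admissible. The other moves are admissible by construction.

Since $T>\delta^2/2$, the choice of $D$ ensures that $n\ge j_0$. By the definition of $n$,
$$E\le B_nT_0\le4E,\qquad n\le K(T\delta^{-2})^{p/2}.\tag{3.11}$$

*Each stage $j$ starts with $B_jR>\mu^2$.* For $j=n$ this follows from Step 2, because $B_n>B_{\rm m}$. Suppose that it holds for the stages $n,\dots,j$.

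By Lemma 3.3, the value of $R$ after a move differs from $R^+$ by a factor between $e^{-2\delta^3}$ and $e^{2\delta^3}$. So, for $j\le l\le n$, the long move of stage $l$ has $r=\varrho$ and size $B_le^{O(\delta^3)}$. Also $B_jR\ge\mu^2/2$ throughout stage $j$, up to its long move.

Let $t\le T_0=a/B_{\rm m}$. By (2.5), every move of size $B\le B_{\rm m}$ has $g_r(Bt)\le e^{-aBt}$. In particular, Step 1 contributes a factor of at most $e^{-K_0nB_nt}$. Since $sg_\varrho'(s)/g_\varrho(s)$ is bounded, the long move of stage $l$ contributes $g_\varrho(B_lt)e^{O(\delta^3)}$. All the error factors together amount to $e^{O(\delta)}\le2$. Lemma 3.4 therefore gives, before each move of stage $j$,
$$\int_{[0,T_0]}t^2d\nu\le\frac{4K_0\delta^2}{DB_j}\le\frac{\mu^2\delta^2}{4B_j}\le\frac{M_2}2.$$
Consequently,
$$M_3\ge T_0M_2/2.\tag{3.12}$$

Now let $B=\mu^2/R\in[B_j/2,2B_j]$ be the size of the long move. Put
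$$Y=BM_3/M_2,\qquad U=B^2M_3/M_1=\mu^2Y.$$
By (3.11) and (3.12), $Y\ge E/4$. Hence $U\ge1$ and $\varrho^2Y\ge25$. By (2.2), $B^3M_4/M_1\ge UY$. So (3.9) yields
$$BR^+(B)\ge\frac{\varrho^2UY-U}{1+4U}\ge4.$$
After the long move we thus have $B_jR>1$. Since $B_{j-1}>B_j$, the induction is complete.

No round can run to its end, since its last long move would have size at least $B_{j_0}/2>2\delta^{-2}$, contrary to (3.10). It remains to count the moves made before the algorithm stops or a new round starts.

*The length of a round.* Step 1 has at most $Kn$ moves, by (3.11).

At the start of the round, $\int_{[0,T/2]}t^4d\nu\le TM_3/2=M_4/2$. Hence, by (2.2) and (3.10),
$$\nu((T/2,1])\ge M_4/2\ge\delta^8/16.$$
By (2.5), each move of Step 1 multiplies this mass by at least $a/2$, and each move of Step 2 multiplies it by at least $2$. As $M_0\le2$, Step 2 has at most $K(n+\log(1/\delta))$ moves.

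In Step 3 we follow $M_2$. For $B\le B_{\rm s}$ we have $BM_4/M_3\le a$, so (2.5) and (3.9) give
$$M_2^+\le M_2-aBM_3.$$
By (3.12) and $B_{\rm s}T_0=a^3\mu^2/4$, each move of size $B_{\rm s}$ multiplies $M_2$ by at most $1-c$. Each stage has at most one shortened move, which multiplies $M_2$ by at most $2$. The long move of stage $j$ multiplies $M_2$ by at most
$$2(1+16B^2T^2)\le K(n/j)^4.$$
We have $\sum_{j\le n}\log(n/j)\le n$, and $\delta^4/2\le M_2\le2$ before each move. So Step 3 also has at most $K(n+\log(1/\delta))$ moves.

*The total.* The value $T\in(\delta^2/2,1]$ more than doubles from one round to the next. Summing the bounds with (3.11), we get at most
$$K\delta^{-p}+K\log^2(1/\delta)\le K\delta^{-p}$$
moves. □

**Remark 3.1.** Let $\alpha=0$ and $\|Ax\|\ge\|x\|/\kappa$. Restart Algorithm 3.1 repeatedly with $\delta=\min\{\delta_0,1/(2\kappa)\}$, rescaling the error by $2$ each time. With Lemma 2.3, this gives $\|x_n-u\|\le K\exp(-cn\kappa^{-p})$. So (3.4) is also sharp in this case, up to the constants.

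Acceleration does not require skew symmetry, although without it we do not obtain the factor $1+\mu^2$.

**Theorem 3.3.** *Let $\alpha=0$, let $\lambda\in(0,2)$ be constant, and let $\pi/(2\psi(\lambda))<p'<2$. Let $C=H$, $S=I$ and $F(x)=A(x-u)$, where $A$ is linear and monotone, $\|A\|\le1$ and $\|x_1-u\|\le1$. For $0<\delta<1$, some admissible run reaches $\|F(x_k)\|\le\delta$ with $k\le K\delta^{-p'}$, where $K$ also depends on $p'$.*

*Proof.* Put $q=p'/2$. The integral (2.6) is negative for $r=\lambda$. By dominated convergence, Lemma 3.4 applies to a small interval $J$ centered at $\lambda$. Choose $\mu'\le\min\{\mu,1/2\}$ so small that $b_k\|A^2x_k\|\le\mu'\|Ax_k\|$ forces $\lambda\beta_k\in J$. Let $a$ and $j_0$ now belong to $J$.

Let $B_j=D\delta^{-2}j^{-1/q}$ with a new large constant $D$, and let $n$ be the largest integer with $B_n\ge1$. Then $B_j\le4(n/j)^2$ for $j\le n$. Make $K_1n$ steps with $b^2=a\mu'^2$, followed by steps with $b^2=B_n,\dots,B_{j_0}$. Stop as soon as $\|Ax\|\le\delta$.

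We show by induction that every step passes the test with $\mu'$. This is clear for the first $K_1n$ steps. Let $x=P(A)x_1$ be the point just before the step $B_j$, and let $\Omega=\{z:|z|\le1,\ \operatorname{Re}z\ge0\}$.

For $0\le\operatorname{Re}\zeta\le1/2$ we have $\operatorname{Re}(\zeta-\zeta^2)\ge|\zeta|^2$ and $|1-\zeta|^2\le1+|\zeta|^2$. Hence
$$|1-r\zeta+r\zeta^2|^2\le g_r(|\zeta|^2).$$
So the first $K_1n$ steps contribute a factor of at most $\exp(-cK_1n|z|^2)$ to $|P(z)|^2$ on $\Omega$. The later steps contribute at most $\prod_{l\le n}(5B_l)^2\le e^{Kn}$.

Fix $K_1$ large, independently of $D$. On the arc of $\partial\Omega$ we then have $|z^2P(z)|^2\le e^{-n}\le K/(B_1B_j)$. On the imaginary segment, Lemma 3.4 gives the same final bound. The numerical range of the complexification of $A$ lies in $\Omega$. The maximum principle and Lemma 2.2 therefore yield
$$B_j\|A^2x\|^2\le K\delta^2/D,$$
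with $K$ independent of $D$. For large $D$, this is at most $\mu'^2\|Ax\|^2$ unless we have stopped. This completes the induction.

If the step $B_{j_0}$ were made, Lemma 2.3 would give $1\ge cB_{j_0}\delta^2\ge cDj_0^{-2}$, which is false for large $D$. So the run stops within $(K_1+1)n\le K\delta^{-p'}$ steps. □

For monotone linear equations and $\alpha=0$, the optimal exponent thus lies between $\pi/(2\psi(\lambda/(1+\mu^2)))$ and $\pi/(2\psi(\lambda))$. We have not determined it exactly.

## 4. EXAMPLES

In this section $S=I$, and the parameters are constant and satisfy (1.5).

**Example 4.1.** The experiments in [14] use $\theta_k=1/2$, $\gamma=1.5$ and $\alpha=0.2$. With $\mu=1/2$, formula (1.6) gives $p\approx1.40$. Removing the inertia improves this to $p\approx1.34$. Removing the averaging as well, so that $\theta_k=1$, worsens it to $p\approx1.58$.

A rule that always passes the test with a smaller constant than $\mu$ has a worse exponent, by Theorem 3.1. The next example shows that always taking the largest admissible step is worse still.

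**Example 4.2.** Let $\alpha=0$, $H=\mathbb C^2$, $A=\operatorname{diag}(i,i\varepsilon)$ and $x_1=(1,1)/\sqrt2$. Always take $b_k^2=\mu^2/R$. Let $\eta_k$ be the squared modulus of the first coordinate of $Ax_k$ divided by that of the second. Then $R=(\eta_k+\varepsilon^2)/(1+\eta_k)$.

Since $b_k^2\varepsilon^2\le\mu^2$ and $\varrho(1+\mu^2)<2$, we have $g_\varrho(b_k^2\varepsilon^2)\le1$. Hence
$$\eta_{k+1}\ge g_\varrho(b_k^2)\eta_k\ge a\eta_k.$$
Put $\eta_*=a\mu^2/2$ and let $\varepsilon^2\le\eta_*$. If $\eta_k\le\eta_*$, then $b_k^2\ge1/a$, and so $\eta_{k+1}\ge4\eta_k$. As $\eta_1=\varepsilon^{-2}$, it follows that $\eta_k\ge a\eta_*$ and $b_k^2\le K$ for all $k$.

Since $g_\varrho(s)\ge1-s$, the second coordinate gives $\|Ax_k\|^2\ge\frac12\varepsilon^2(1-K\varepsilon^2)^k$ for small $\varepsilon$. Taking $\varepsilon$ to be a small multiple of $N^{-1/2}$, we get $\|F(x_k)\|\ge cN^{-1/2}$ for all $k\le N$.

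Finally, the hypothesis $C=H$ cannot be dropped from Theorem 3.2, even in $\mathbb R^4$.

**Example 4.3.** Let $H=\mathbb C^2$, $C=\mathbb C\times\{0\}$, $x_1=(1,0)$ and
$$F=A=\begin{pmatrix}i\varepsilon&\sigma\\-\sigma&-i\varepsilon\end{pmatrix},\qquad\sigma=\sqrt{1-\varepsilon^2},\quad0<\varepsilon<1.$$
Then $A^*=-A$, $A^2=-I$, and $0$ is the only solution. Since $A$ is an isometry, (1.4) means $b_k\le\mu$, and $\beta_k=1/(1+b_k^2)$.

Consider any admissible run. The vector $d_k-b_kAy_k$ is orthogonal to $C$, so $\langle y_k,d_k\rangle=0$. Hence $\langle w_k,\Delta_k\rangle=-\|\Delta_k\|^2/\lambda$, and Lemma 3.1 gives $\|w_k\|\le1$.

Denote the two coordinates by one and two primes. Then
$$w_k-y_k=\big(b_k(i\varepsilon w_k'+\sigma w_k''),\,w_k''\big),\qquad x_{k+1}''=(1-\lambda)w_k''+O(\varepsilon).$$
The last recurrence has characteristic polynomial $z^2-(1-\lambda)((1+\alpha)z-\alpha)$. Since $0<\lambda<2(1-\alpha)$, this polynomial is positive at $\pm1$ and its constant term lies in $(-1,1)$. Its zeros are therefore in the open unit disc, and $w_k''=O(\varepsilon)$ uniformly in $k$.

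It follows that $\Delta_k$ and $v_k$ are $O(\varepsilon)$. Summing (3.3), we get $\|w_n\|^2\ge1-Kn\varepsilon^2$. On the other hand,
$$\|w-P_C(w-Aw)\|=\|(i\varepsilon w'+\sigma w'',\,w'')\|\ge\varepsilon\|w\|/3.$$
Take $\varepsilon$ to be a small multiple of $N^{-1/2}$. Then every admissible run satisfies
$$\|w_n-P_C(w_n-F(w_n))\|\ge cN^{-1/2},\quad\forall n\le N.$$
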